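\documentclass[a4paper,11pt]{article}
\usepackage[a4paper,total={6.5in,10in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\renewcommand{\thelemma}{B.\arabic{lemma}}
\renewcommand{\theassumption}{A.\arabic{assumption}}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tb}{\tilde\beta}
\newcommand{\tg}{\tilde\gamma}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\med}{median}
\DeclareMathOperator{\Cov}{Cov}

\title{Simultaneous Local Projection Inference\\ up to the Sharp Limits on Dimension and Sparsity}
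\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct simultaneous confidence bands for impulse responses estimated by high-dimensional local projections. The data are near-epoch dependent with slightly more than four moments, and the coefficients are weakly sparse. With $T$ observations, the bands have asymptotically exact coverage for up to $T$ parameters and for all horizons up to $T^{\vartheta}$, for any $\vartheta<1$. The estimator is computed by convex programming and has the asymptotic variance of the desparsified lasso. The number of horizons has no effect on the polynomial growth rates allowed for dimension and sparsity, and no method can exceed these rates, even for one coefficient. For a bounded number of parameters our rate condition is necessary and sufficient, without a logarithmic gap.
\end{abstract}

\section{Introduction}

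In this paper, we ask how many horizons, controls and relevant coefficients a local projection (LP; \citealp{jorda}) can accommodate before honest inference breaks down. Our starting point is Theorem 1 of \citet{ASW24}, henceforth ASW. It states that the desparsified lasso of \citet{vdG} and \citet{ZZ}, with the parameters of interest left unpenalized, is uniformly asymptotically normal. The $N$ regressors are near-epoch dependent (NED) in $L_{2m}$ at polynomial rate $d$, and the coefficient vectors satisfy $\norm{\beta}_r^r\le s_r$ for some $r\in[0,1)$.

That theorem has two limitations. It treats one fixed horizon and a bounded number of parameters, whereas the object of interest is usually the whole impulse response function. Its rate condition is also severe. With exact sparsity, $m=3$ and $d=2$, it requires $s_0N=o(T^{1/4})$.

We address both. Define
\begin{equation}\label{eq:rho}
\lambda_*=\max\left\{\sqrt{\frac{\log T}{T}},\ \left(\frac{N}{s_rT^{2md}}\right)^{\frac1{2m-r}}\right\},\qquad \rho_T=s_r\lambda_*^{2-r}.
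\end{equation}
We give bands that cover $J\le T$ impulse response parameters simultaneously, at horizons up to $T^\vartheta$, whenever $\sqrt T\rho_T$ times a fixed power of $\log(2J)$ tends to zero. We then show that, for $N\ge T^{1+\varepsilon}$, the condition $\sqrt T\rho_T\to0$ is necessary for the conclusion of ASW, whatever the estimator. In the example above, $s_0$ may now be almost $\sqrt T$ while $N=T^{9.5}$. We change the estimator to achieve this, and we add two regularity conditions, discussed in Section \ref{sec:inference}.

Several papers have extended the theory of ASW. \citet{Cha} uses greedy double selection at a fixed horizon. With $q>8$ moments, feasible inference there requires $N=O(T^{q/4-1})$. \citet{GLP} let the horizon $h$ diverge in a linear process with independent innovations. They treat one horizon at a time, and their covariance estimator needs $o((T/h)^{1/4})$ non-zero coefficients. \citet{Yu} obtain cross-fitted inference at fixed horizons under light tails. Outside the LP literature, \citet{CHHW} give simultaneous inference for many time series regressions under functional dependence. The dependence conditions of these papers are not nested with NED, and all of them give sufficient conditions only. We are not aware of an earlier result that gives bands over a growing number of horizons on a range of $(N,s_r)$ that is shown to be the largest possible.

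Our construction borrows from several sources. Medians of block means have been studied for mixing data by \citet{LO} and \citet{LT}. \citet{WT} and \citet{LZ} combine robust second moments with programs like the Dantzig selector of \citet{CT}. Inference from estimates on separate blocks follows \citet{IM}, and \citet{Minsker} studies robust ways of merging such estimates. The band is of the sup-$t$ type \citep{MOPM}, and we justify it with the smoothing method of \citet{CCK13}. Two further devices are needed to reach the sharp boundary. One is a clipping rule whose level depends on the current coefficient estimates. The other removes unreliable controls before desparsifying and corrects for their removal.

Section \ref{sec:HDLP} presents the model, the estimator and the main theorem. Section \ref{sec:sharp} shows that the rate condition is sharp, and Section \ref{sec:conclusion} concludes. The assumptions are collected in Appendix A and the proofs in Appendix B.

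We use the following notation. For a vector $z$, $\norm z_r^r=\sum_j|z_j|^r$, which counts the non-zero entries when $r=0$. We write $\norm z_{(s)}$ for the Euclidean norm of the $s$ entries that are largest in absolute value. For an index set $G$, $z_G$ equals $z$ on $G$ and zero elsewhere, and $\one_G$ is the indicator vector of $G$. The Frobenius norm and the largest absolute entry of a matrix are $\norm\cdot_F$ and $\norm\cdot_{\max}$. Finally, $[z]_c=\max\{-c,\min\{z,c\}\}$.

\section{High-dimensional Local Projections}\label{sec:HDLP}

Consider the regressions
\begin{equation}\label{eq:LP}
y_{t+h}=x_t'\beta_h+u_{h,t},\qquad t=1,\dots,T,\quad h=0,\dots,h_{\max},
\end{equation}
where $x_t\in\mathbb R^N$ collects the shock variables, the contemporaneous controls and the lags. The shock variables are indexed by $\cH=\{1,\dots,H\}$. We call a pair $\iota=(h,i)$ with $i\in\cH$ a \emph{target}, and stack the $J=H(h_{\max}+1)$ responses $\phi_\iota=\beta_{h,i}$ in a vector $\phi$. The setting of ASW corresponds to bounded $H$ and $h_{\max}=0$, with $y_t$ standing for the lead of interest.

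For $i\in\cH$, the nodewise projection of $x_{i,t}$ on the other regressors is
\[
x_{i,t}=x_t'\gamma_i+v_{i,t},\qquad \gamma_{i,i}=0,\qquad \tau_i^2=\E v_{i,t}^2 .
\]
Let $\Psi$ be the $J\times J$ covariance matrix of the variables $T^{-1/2}\sum_{t=1}^Tv_{i,t}u_{h,t}/\tau_i^2$. Its diagonal block for a given horizon is the asymptotic covariance matrix $\Upsilon^{-2}\Omega\Upsilon^{-2}$ of the desparsified lasso in ASW.

\subsection{Local Projection Estimation}

The estimator has three tuning parameters: a number of blocks $K$, a noise level $\lambda$ and an integer $s$. Put $R=\lambda\sqrt s$. Ties are broken by any fixed rule.

\paragraph{Step 1: blocks.} Let $q=\lfloor T/K^2\rfloor$ and $n=\lfloor T/K\rfloor-4q$, so that $nK/T\to1$. Block $k=1,\dots,K$ consists of the $n$ dates that follow date $(k-1)\lfloor T/K\rfloor$. Write $\E_k$ for the sample average over block $k$, and set
\[
\hat\Sigma_k=\E_kx_tx_t',\qquad M=\med_k\hat\Sigma_k\ \text{(entrywise)},\qquad D_k=\hat\Sigma_k-M .
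\]

\paragraph{Step 2: initial estimates.} Let $\bar\ell=\lceil\log_2T\rceil$, $\mu_\ell=2^{\bar\ell-\ell}R$ and $b^{(0)}=0$. For $\ell=1,\dots,\bar\ell$, put $b=b^{(\ell-1)}$ and $\kappa=R/\mu_\ell$, and compute
\begin{equation}\label{eq:pilot}
\begin{split}
g_j&=\med_k\Big\{\E_kx_{j,t}y_{t+h}-\sum_{l=1}^Nb_l\,[D_{k,jl}]_{\kappa|b_l|}\Big\},\qquad j=1,\dots,N,\\
b^{(\ell)}&\in\argmin\big\{\norm z_1:\ \norm{g-Mz}_{(s)}\le\mu_\ell\big\}.
\end{split}
\end{equation}
Set $b^{(\ell)}=0$ if the program is infeasible. The last iterate is $\tb_h$. We obtain $\tg_i$ in the same way, with response $x_{i,t}$ and regressor $i$ left out.

The clipping makes $g$ an estimate of $M\beta_h$ whose error does not grow with $\norm{\beta_h}_1$. A control with a large coefficient keeps its sampling error $D_{k,jl}$, which cancels the same error in $\E_kx_{j,t}y_{t+h}$. A control with a small coefficient has an influence of at most $\kappa b_l^2$, however badly it behaves.

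\paragraph{Step 3: desparsifying within blocks.} Fix a target $(h,i)$ and a block $k$. Write $\tb=\tb_h$, $\tg=\tg_i$ and $a_j=|\tb_j|+|\tg_j|$. For a set $G$ of retained regressors, define
\begin{align*}
U(G)&=\E_kx_t(y_{t+h}-x_t'\tb_G)-M\tb_{G^c},\\
V(G)&=\E_kx_t(x_{i,t}-x_t'\tg_G)-M\tg_{G^c},\\
F(G)&=\E_k(x_{i,t}-x_t'\tg_G)(y_{t+h}-x_t'\tb_G)-\tg_{G^c}'M\tb_{G^c}.
\end{align*}
Let $\hat z$ solve the linear program
\begin{equation}\label{eq:cover}
\min_{z\in[0,1]^N,\ z_i=0}\ \sum_ja_j^2z_j+R^2\sum_{j,l}D_{k,jl}^2(1-z_j-z_l)_+ ,
\end{equation}
which is the usual relaxation of a vertex cover problem with penalties (see \citealp{Hochbaum}). Put
\[
G_1=\{j:\hat z_j<1/3\},\qquad \hat G=\{i\}\cup\{j\in G_1:\ |U_j(G_1)|+|V_j(G_1)|\le a_j\}.
\]
The block estimate is
\[
\hat\phi_{k,\iota}=\tb_i+F(\hat G)/V_i(\hat G),
\]
with the ratio set to zero if its denominator vanishes. If $\hat G$ contains all regressors, this is the usual desparsifying correction.

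\paragraph{Step 4: merging.} Let $L=\lceil\log K\rceil$. For each target, winsorize the $K$ block estimates at their $L$th smallest and $L$th largest values. Call the resulting vectors $\hat\phi^w_1,\dots,\hat\phi^w_K\in\mathbb R^J$, and set
\[
\hat\phi=\frac1K\sum_{k=1}^K\hat\phi_k^w,\qquad \hat\Psi=\frac nK\sum_{k=1}^K(\hat\phi_k^w-\hat\phi)(\hat\phi_k^w-\hat\phi)'.
\]
The whole procedure solves polynomially many convex programs. As in ASW, the nodewise estimates are computed once for all horizons.

\subsection{Local Projection Inference}\label{sec:inference}

Assumption \ref{ass:DGP} requires $2\bar m\ge2m>4$ moments, and NED at rate $d>1$ on a polynomially $\alpha$-mixing process. These moment and decay requirements follow from those of ASW, because a sequence of size $-d$ with $d\ge1$ decays at a rate strictly above one. To cover all horizons with the same constants, we let $u_{h,t}$ be the sum of an NED series dated $t$ and one dated $t+h$. The natural choices are $-x_t'\beta_h$ and $y_{t+h}$.

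Two parts of Assumption \ref{ass:DGP} are not among the stated assumptions of ASW. We require that $\E x_tx_t'$ is constant over time, and that $v_{i,t}$ is itself NED. The first agrees with the way \citet{ASW23}, on which ASW rely, describe their framework, and it gives the orthogonality of $v_{i,t}$ to the other regressors at each date that they use. The second controls the dependence of the score $v_{i,t}u_{h,t}$. It is automatic when $\norm{\gamma_i}_1$ is bounded. Strict stationarity is not needed.

Assumption \ref{ass:sparse} is the weak sparsity condition of ASW, imposed at each horizon. Assumption \ref{ass:eigen} bounds the smallest eigenvalue of $\E x_tx_t'$ and the asymptotic variances from below. The largest eigenvalue may diverge, as it does in factor models.

\begin{example}[SVMA]
Let $z_t=\sum_{k\ge0}A_k\epsilon_{t-k}$ with i.i.d.\ standard Gaussian shocks and $\sum_{k\ge j}\norm{A_k}_{\rm op}^2\le C(1+j)^{-2d}$. Let $y_t$ be an entry of $z_t$, and let $x_t$ consist of entries of $z_t$ and of a fixed number of its lags. Then every combination $\theta'x_t$ with bounded $\norm\theta_2$ is NED at rate $d$ in every $L_p$. The norms $\norm{\beta_h}_2$ and $\norm{\gamma_i}_2$ are bounded under Assumption \ref{ass:eigen}. Hence Assumption \ref{ass:DGP} holds with constants that do not depend on the horizon.
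\end{example}

Assumption \ref{ass:targets} allows $J\le T$ and $h_{\max}\le T^\vartheta$. Assumption \ref{ass:rates} concerns the tuning parameters, and it can be met whenever
\begin{equation}\label{eq:feasible}
(\log 2J)^{12(8d+1)}\sqrt T\rho_T\to0 .
\end{equation}
To see this, take $K=\lceil\omega_T(\log2J)^{12}\rceil$ with $\omega_T\to\infty$ slowly enough, $\lambda=K^{4d}\lambda_*$ and $s=\lceil s_r\lambda^{-r}\rceil$. Then $Ks\lambda^2\le2K^{8d+1}\rho_T$ for large $T$.

Let $\cP_T$ be the class of processes that satisfy Assumptions \ref{ass:DGP}--\ref{ass:eigen}. For $\alpha\in(0,1)$, let $\hat c_\alpha$ be the $1-\alpha$ quantile of $\max_\iota|Z_\iota|/\hat\Psi_{\iota\iota}^{1/2}$, where $Z\sim N(0,\hat\Psi)$ given the data.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:targets} and \ref{ass:rates}, the following hold uniformly over $\cP_T$.
\begin{enumerate}[label=(\alph*)]
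\item We have $\norm{\hat\Psi-\Psi}_{\max}\to0$ in probability. For every $c>0$, uniformly over $\boldsymbol r\in\mathbb R^J$ with $\norm{\boldsymbol r}_1\le1$ and $\boldsymbol r'\Psi\boldsymbol r\ge c$,
\[
\sup_{z\in\mathbb R}\left|\P\left(\sqrt{nK}\,\frac{\boldsymbol r'(\hat\phi-\phi)}{(\boldsymbol r'\hat\Psi\boldsymbol r)^{1/2}}\le z\right)-\Phi(z)\right|\to0 .
\]
\item For every $\alpha\in(0,1)$,
\[
\P\Big(|\hat\phi_\iota-\phi_\iota|\le\hat c_\alpha\sqrt{\hat\Psi_{\iota\iota}/(nK)}\ \text{ for all $J$ targets }\iota\Big)\to1-\alpha .
\]
\end{enumerate}
\end{theorem}

For bounded $J$, part (a) is the conclusion of ASW, with the same asymptotic variance, under the single rate condition $\sqrt T\rho_T\to0$. Part (b) has no counterpart there. Since $\hat c_\alpha^2\le2\log(2J/\alpha)$, the band has width $O_p(\sqrt{\log(2J)/T})$.

\section{Sharpness of the Rate Condition}\label{sec:sharp}

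The next result shows that $\rho_T$ reflects the problem and not the method. It concerns the single target $1=(0,1)$.

\begin{theorem}\label{thm:lower}
Let Assumption \ref{ass:targets} hold, let $N\ge T^{1+\varepsilon}$ for some $\varepsilon\in(0,1]$, and let the constant $C_0$ of Appendix A be sufficiently large. Let $\check\phi_1$ be any estimator.
\begin{enumerate}[label=(\alph*)]
\item If $\sqrt T(\check\phi_1-\phi_1)/\Psi_{11}^{1/2}$ converges in distribution to $N(0,1)$ uniformly over $\cP_T$, then $\sqrt T\rho_T\to0$.
\item There is a $c>0$, depending only on $\varepsilon$, such that for all large $T$
\[
\sup_{\cP_T}\P\Big(|\check\phi_1-\phi_1|\ge c\min\{\rho_T,\ T^{-1/2}\log T\}\Big)\ge\tfrac14 .
\]
\end{enumerate}
\end{theorem}

The part of this bound that comes from the first term of $\lambda_*$ is known for independent data under exact sparsity, and we adapt the argument of \citet{Ren} and \citet{CG}. The second term arises because NED restricts each series separately. Among very many controls, a few can track a confounder for the entire sample while being uncorrelated with it in population. The sample then looks exactly like one in which the correlation is permanent. The processes that we use are strictly stationary, have Gaussian marginals and are driven by i.i.d.\ innovations.

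\begin{corollary}\label{cor}
Suppose that the conditions of Theorem \ref{thm:lower} hold.
\begin{enumerate}[label=(\alph*)]
\item If $J$ is bounded, estimators with $\sqrt T(\check\phi_\iota-\phi_\iota)/\Psi_{\iota\iota}^{1/2}\to N(0,1)$ uniformly over $\cP_T$ for every target exist if and only if $\sqrt T\rho_T\to0$.
\item Let $N\asymp T^\nu$ and $s_r\asymp T^\sigma$. Bands with uniform asymptotic coverage $1-\alpha$ and width uniformly $O_p(\sqrt{\log T/T})$ exist for all $H$ and $h_{\max}$ in Assumption \ref{ass:targets} if
\begin{equation}\label{eq:region}
\sigma<\frac{1-r}2\qquad\text{and}\qquad\nu<2md-\frac12-\frac{(m-1)(1+2\sigma)}{2-r}.
\end{equation}
If either inequality is strictly reversed and $\alpha<1/4$, they do not exist, even for $J=1$.
\end{enumerate}
\end{corollary}

The mixing rate does not appear in \eqref{eq:region}. Moreover, the first inequality implies the second whenever $\nu\le2md-m+\frac12$, and this number always exceeds $\frac52$. Up to that dimension, heavy tails, serial dependence and the number of horizons leave the sparsity exponent of independent Gaussian data unchanged.

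By comparison, the feasibility condition of ASW implies $\nu<d(m-1)/\{4(d+m-1)\}$. It allows $N>T$ only if $d>4$ and $m>5$. For $r=0$, $m=3$ and $d=2$, their region is $\sigma+\nu<\frac14$, while \eqref{eq:region} reads $\sigma<\frac12$ and $\nu+2\sigma<\frac{21}2$.

\section{Conclusion}\label{sec:conclusion}

We have shown that an entire impulse response function can be covered on the same polynomial range of dimension and sparsity as a single coefficient, and we have determined that range. For a bounded number of parameters the exact condition is $\sqrt T\rho_T\to0$. The results are asymptotic. The power of $\log J$ in \eqref{eq:feasible} is large and has not been optimized, and the tuning parameters depend on $s_r$, $m$ and $d$, as the admissible penalties in ASW do. We have not studied data-driven tuning, finite-sample performance, or regressors with time-varying second moments.

\section*{Appendix A: Assumptions}

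Fix constants $\bar m\ge m>2$, $d>1$, $d_\alpha>2\bar m/(\bar m-2)$, $r\in[0,1)$, $\vartheta\in(0,1)$ and $C_0\geq 1$. Everything else may depend on $T$. Let $\{\epsilon_t\}_{t\in\mathbb Z}$ be a process of any dimension whose strong mixing coefficients satisfy $\alpha(j)\le C_0j^{-d_\alpha}$, and let $\cF_t=\sigma(\epsilon_t,\epsilon_{t-1},\dots)$. The \emph{approximant at lag $j$} of a series $f$ is $f_t^{(j)}=\E(f_t\mid\epsilon_{t-j},\dots,\epsilon_{t+j})$. We call $f$ \emph{regular} if each $f_t$ is $\cF_t$-measurable with mean zero, and
\[
\norm{f_t}_{L_{2\bar m}}\le C_0,\qquad\norm{f_t-f_t^{(j)}}_{L_{2m}}\le C_0j^{-d}\quad\text{for all }j\ge1 .
\]

\begin{assumption}\label{ass:DGP}
For all $t$ and $h$, $\E x_tx_t'=\Sigma$ and $\E x_tu_{h,t}=0$. The series $x_j$, $j\le N$, and $v_i$, $i\in\cH$, are regular. For each $h$ there are regular series $f_h$ and $g_h$ with $u_{h,t}=f_{h,t}+g_{h,t+h}$.
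\end{assumption}

\begin{assumption}\label{ass:sparse}
Each vector $\theta$ among the $\beta_h$ and $\gamma_i$ satisfies $\norm\theta_r^r\le s_r$ and $\norm\theta_\infty\le C_0$, where $s_r\ge2$.
\end{assumption}

\begin{assumption}\label{ass:eigen}
The smallest eigenvalue of $\Sigma$ and the diagonal entries of $\Psi$ are at least $1/C_0$.
\end{assumption}

\begin{assumption}\label{ass:targets}
$J\le T$ and $h_{\max}\le T^\vartheta$.
\end{assumption}

\begin{assumption}\label{ass:rates}
$K\to\infty$, $K\ge(\log J)^{12}$ and $\log K=o(\log T)$. Furthermore,
\[
\lambda\ge K^{4d}\lambda_*,\qquad s\ge s_r\lambda^{-r},\qquad K\sqrt T\,s\lambda^2\to0 .
\]
\end{assumption}

\section*{Appendix B: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}

The constants $c,C>0$ may change from line to line and depend only on the constants fixed in Appendix A. We work along an arbitrary sequence of processes in $\cP_T$, which gives uniformity, and we take $T$ large. Until the end of the proof of Theorem \ref{thm:main}, all five assumptions are in force. They imply
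\begin{equation}\label{eq:basic}
K=T^{o(1)},\quad h_{\max}\le q,\quad s\lambda\to0,\quad N\le s\lambda^{2m}T^{2md}\le T^{2md},\quad J^2\alpha(q)\le T^{-c},
\end{equation}
where the last bound uses $d_\alpha>2$. Also $\tau_i^2\ge1/C_0$.

Fix $p\in(2,\min\{m,3\}]$ with $d_\alpha(1/p-1/\bar m)>1$. We use the following standard facts \citep[Chapter 14]{Davidson}. Let $Y$ and $Z$ be measurable with respect to $\sigma$-fields $\mathcal A$ and $\mathcal B$ with mixing coefficient $\alpha$. For $1\le p_1\le p_2$,
\begin{equation}\label{eq:mix}
\norm{\E(Z\mid\mathcal A)-\E Z}_{L_{p_1}}\le6\alpha^{1/p_1-1/p_2}\norm Z_{L_{p_2}}.
\end{equation}
Moreover, $|\Cov(Y,Z)|$ is at most $C\alpha^{1-2/p}\norm Y_{L_p}\norm Z_{L_p}$ and at most $4\alpha\norm Y_{L_\infty}\norm Z_{L_\infty}$. For regular $f$ and $g$, H\"older's inequality gives
\begin{equation}\label{eq:prod}
\norm{f_tg_{t'}-f_t^{(j)}g_{t'}^{(j)}}_{L_m}\le Cj^{-d}.
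\end{equation}

\begin{lemma}\label{lem:tail}
Let $f$ and $g$ be regular, let $0\le h\le T^\vartheta$, and put $\xi_t=f_tg_{t+h}-\E f_tg_{t+h}$. Then $\norm{\sum_{t\in I}\xi_t}_{L_p}\le C|I|^{1/2}$ for every finite set $I$. For every block $k$ and all $z\ge0$,
\[
\P\big(\sqrt n\,|\E_k\xi_t|>z\big)\le C\big(e^{-cz^2}+T^{-c}\big).
\]
\end{lemma}

\begin{proof}
We first show that $\norm{\E(\xi_t\mid\cF_{t+h-j})}_{L_p}\le C(1+j)^{-1-c}$. This is trivial for $j<4$, so let $j\geq4$.

If $j\le h$, then $f_t$ is $\cF_{t+h-j}$-measurable. Let $1/p_1=1/p-1/(2\bar m)$, so that $p_1\le2m$. Approximating $g_{t+h}$ at lag $\lfloor j/2\rfloor$ and using \eqref{eq:mix},
\[
\norm{f_t\E(g_{t+h}\mid\cF_{t+h-j})}_{L_p}\le C_0\norm{\E(g_{t+h}\mid\cF_{t+h-j})}_{L_{p_1}}\le Cj^{-d}+Cj^{-d_\alpha(1/p-1/\bar m)}.
\]
This also bounds $|\E f_tg_{t+h}|$. If $h<j\le2h$, use the bound for $j=h$ and the contraction property of conditional expectation. If $j>2h$, approximate both factors at lag $\lfloor j/4\rfloor$. The approximants involve only dates at least $j/4$ after $t+h-j$, so \eqref{eq:prod} and \eqref{eq:mix} give the claim.

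Now write $\xi_t=\sum_{j\ge0}\{\E(\xi_t\mid\cF_{t+h-j})-\E(\xi_t\mid\cF_{t+h-j-1})\}$. For each $j$ the terms are martingale differences in $t$. Burkholder's inequality bounds their sum over $I$ by $C|I|^{1/2}(1+j)^{-1-c}$ in $L_p$. Summing over $j$ proves the moment bound.

For the tail, let $Z=\sqrt n\,\E_k\xi_t$, fix $\vartheta'\in(\max\{\vartheta,\frac12\},1)$, and put $q_0=\lceil n^{\vartheta'}\rceil\ge h$. Cut the block into $k_0\asymp n^{(1-\vartheta')/2}$ pieces of length $\lceil n^{(1+\vartheta')/2}\rceil$, separated by $4q_0$ dates. Let $Y_1,\dots,Y_{k_0}$ be their contributions to $Z$. The remaining dates contribute $O(n^{-(1-\vartheta')/4})$ in $L_2$. Passing to approximants at lag $q_0$ changes the $Y_l$ by a total of $O(\sqrt n/q_0)$ in $L_1$. For the approximants, the characteristic function of the sum factorizes up to an error $Ck_0\alpha(q_0)$. Finally, $\sum_l\E|Y_l|^p\le Ck_0^{1-p/2}$. A second-order expansion of each factor therefore gives
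\[
\big|\E e^{\mathrm i\omega Z}-e^{-\sigma_0^2\omega^2/2}\big|\le C(1+|\omega|^3)T^{-c},\qquad\sigma_0^2=\sum_l\E Y_l^2\le C.
\]
Let $Z_0\sim N(0,1)$ be independent of $Z$. By Fourier inversion, the density of $Z+Z_0$ is uniformly within $CT^{-c}$ of the $N(0,\sigma_0^2+1)$ density. Hence
\[
\P(|Z|>2z)\le1-\P(|Z+Z_0|\le z)+\P(|Z_0|>z)\le Ce^{-cz^2}+CzT^{-c}.
\]
This proves the tail bound for $z\le\log T$. For larger $z$ it follows by monotonicity.
\end{proof}

A union bound would charge one mixing coefficient to each of the $N^2$ entries of $M$. The next lemma avoids this. It rests on a covariance inequality for Hilbert spaces due to \citet{DP}.

\begin{lemma}\label{lem:sets}
Let $B_1,\dots,B_K$ be random subsets of a finite set $\mathcal J$. Suppose that $\P(j\in B_k)\le\eta$ for all $j$ and $k$, and that the mixing coefficient between $(B_1,\dots,B_k)$ and $(B_{k+1},\dots,B_K)$ is at most $\eta$ for all $k$. If $\ell$ is a positive integer with $|\mathcal J|\eta^{\ell/2}<1$, then
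\[
\P(\text{some $j$ belongs to at least $2^\ell$ of the sets})\le9\cdot2^\ell K^{2^\ell}\sqrt\eta .
\]
\end{lemma}

\begin{proof}
Let $Y$ and $Z$ be finitely-valued random vectors with mixing coefficient at most $\eta$ and Euclidean norms at most $\sqrt b$. Apply Grothendieck's inequality, whose real constant is below 2, to the matrix with entries $\P(Y=y,Z=z)-\P(Y=y)\P(Z=z)$. This gives
\[
|\E Y'Z-(\E Y)'\E Z|\le2b\sup_{|f|,|g|\le1}|\Cov(f(Y),g(Z))|\le8\eta b .
\]
Put $b_l=|\mathcal J|\eta^{l/2}$. We show by induction that the intersection of any $2^l$ given sets has more than $b_l$ elements with probability at most $9(2^l-1)\sqrt\eta$. The case $l=0$ is trivial.

Given $2^{l+1}$ sets, let $A$ and $A'$ be the intersections of the earlier and the later half. Let $Y=\one_A$ if $|A|\le b_l$ and $Y=0$ otherwise, and define $Z$ from $A'$ in the same way. Then $(\E Y)'\E Z\le\eta b_l$, so $\E Y'Z\le9\eta b_l$. By Markov's inequality, $\P(Y'Z>b_{l+1})\le9\sqrt\eta$. Adding the probabilities that $|A|>b_l$ or $|A'|>b_l$ completes the induction. The lemma follows from $b_\ell<1$ and a union bound over the choices of $2^\ell$ sets.
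\end{proof}

For a target $(h,i)$, define weights $w_i=1$ and $w_l=\min\{1,(|\beta_{h,l}|+|\gamma_{i,l}|)/\lambda\}$ for $l\ne i$. Let $S=\{l:w_l=1\}$. Since $\min\{1,z\}\le z^r$, Assumption \ref{ass:sparse} gives $|S|\le\sum_lw_l\le3s$. Put
\[
E_k=\hat\Sigma_k-\Sigma,\qquad\zeta_k^u=\E_kx_tu_{h,t},\qquad\zeta_k^v=\E_kx_tv_{i,t}-\tau_i^2\one_{\{i\}} .
\]
A bar denotes the approximant at lag $q$, and $\bar u_{h,t}=\bar f_{h,t}+\bar g_{h,t+h}$. Let $\cG_k$ be generated by the $\epsilon_t$ from $q$ dates before block $k$ to $2q$ dates after it. All barred variables in block $k$ are $\cG_k$-measurable, and consecutive $\cG_k$ are at least $q$ dates apart.

\begin{lemma}\label{lem:event}
There are a constant $L_0$ and an event $\mathcal E_T$ with $\P(\mathcal E_T)\to1$ on which the following is true. There are numbers $e_1,\dots,e_N\ge0$ with $\max_{|A|\le s}\sum_{j\in A}e_j^4\le s(\lambda/2)^4$ such that each statement below holds in all but at most $L_0$ blocks $k$. The exceptional blocks may depend on the indices and the target.
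\begin{enumerate}[label=(\roman*)]
\item For given $j,l$: $|E_{k,jl}|\le e_j+e_l$.
\item For a given target and $j$: $|\zeta^u_{k,j}|+|\zeta^v_{k,j}|\le e_j$ and $\sum_lw_lE_{k,jl}^2\le se_j^2$.
\item For a given target: $\sum_{j,l}w_jw_lE_{k,jl}^2\le s^2\lambda^2$, $\sum_jw_j\{(\zeta^u_{k,j})^2+(\zeta^v_{k,j})^2\}\le R^2$, and $|\E_kv_{i,t}u_{h,t}|\le\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal V$ consist of the series $x_j$, $v_i$ and $u_h$. For $f\in\mathcal V$ put $\delta_f^2=\max_k\E_k(f_t-\bar f_t)^2$. By Jensen's inequality, $\E\delta_f^{2m}\le CK^{1+4md}T^{-2md}$. There are at most $2T$ error series $v_i$ and $u_h$. As $m>2$ and $d>1$, the largest $\delta_f$ among them is $o_p(T^{-3/4})$.

For the regressors, write $\delta_j=\delta_{x_j}$ and $\bar\delta^{2m}=s^{-1}\sum_j\delta_j^{2m}$. By \eqref{eq:rho} and Assumption \ref{ass:rates},
\[
\E\bar\delta^{2m}\le CK^{1+4md}\,\frac{s_r\lambda_*^{2m-r}}{s_r\lambda^{-r}}\le CK^{1+4md-4d(2m-r)}\lambda^{2m}=o(\lambda^{2m}).
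\]
Thus $\bar\delta=o_p(\lambda)$ and $\max_j\delta_j\le s^{1/(2m)}\bar\delta=o_p(1)$.

For $f,g\in\mathcal V$ put $E_{k,fg}=\E_k(f_tg_t-\E f_tg_t)$ and $\bar E_{k,fg}=\E_k(\bar f_t\bar g_t-\E f_tg_t)$. We use only pairs in which one series is an $x_j$ or a $v_i$, and the pairs $(u_h,u_h)$. Each $E_{k,fg}$ is then a sum of at most four averages covered by Lemma \ref{lem:tail}. By \eqref{eq:prod}, $\sqrt n\bar E_{k,fg}$ obeys the same moment and tail bounds.

Let $\lambda_0=\sqrt{\log T/n}$, which is $o(\lambda)$. H\"older's inequality gives $\E[\bar E_{k,fg}^21\{|\bar E_{k,fg}|>\lambda_0\}]\le CT^{-c}/n$. So for any deterministic non-negative weights $\omega_{fg}$ of total mass at most one,
\begin{equation}\label{eq:test}
\P\Big(\sum_{f,g}\omega_{fg}\bar E_{k,fg}^2>2\lambda_0^2\Big)\le T^{-c}.
\end{equation}

Let $\Pi$ consist of the point masses on $\mathcal V$ and, for each target, the weights $w/(3s)$ on the regressors. Take as $\omega$ the products $\pi_f\pi'_g$ of members of $\Pi$ that charge only the pairs above, and the diagonal weights $\pi_f1\{f=g\}$. By \eqref{eq:basic} there are at most $T^C$ choices. Apply Lemma \ref{lem:sets} with $\eta=T^{-c}$ and a constant $\ell$, where $B_k$ is the set of $\omega$ for which the event in \eqref{eq:test} occurs. With probability tending to one, each $\omega$ belongs to fewer than $2^\ell$ of the $B_k$.

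Fix $\pi$ and $\pi'$. In all but $3\cdot2^\ell$ blocks, neither their product nor their two diagonals lie in $B_k$. In such a block $\sum_f\pi_f\E_k\bar f_t^2\le C$, and likewise for $\pi'$. The Cauchy--Schwarz inequality gives
\[
|E_{k,fg}-\bar E_{k,fg}|\le\delta_f(\E_k\bar g_t^2)^{1/2}+\delta_g(\E_k\bar f_t^2)^{1/2}+\delta_f\delta_g .
\]
Put $\delta(\pi)^2=\sum_f\pi_f\delta_f^2$. When all $\delta_f\le1$, it follows that
\begin{equation}\label{eq:master}
\Big(\sum_{f,g}\pi_f\pi'_gE_{k,fg}^2\Big)^{1/2}\le C\{\lambda_0+\delta(\pi)+\delta(\pi')\}.
\end{equation}
By H\"older's inequality, $\delta(w/(3s))\le\bar\delta$, and $\sum_{j\in A}\delta_j^4\le s\bar\delta^4$ for $|A|\le s$. Take $e_j=C'(\lambda_0+\bar\delta+\delta_j)$ with $C'$ large. Since $\lambda_0+\bar\delta=o_p(\lambda)$, all the claims follow from \eqref{eq:master}.
\end{proof}

The next two lemmas are deterministic on $\mathcal E_T$. Define $\norm z_*=\norm z_2+\norm z_1/\sqrt s$. Splitting $g$ into its $s$ largest entries and the rest shows that
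\begin{equation}\label{eq:dual}
|z'g|\le\norm z_*\norm g_{(s)} .
\end{equation}
On $\mathcal E_T$ we have $\norm e_{(s)}\le R/2$, $\norm{(e_j^2)_j}_{(s)}\le\sqrt s\lambda^2$ and $\sum_lw_le_l^2\le4\norm e_{(s)}^2\le R^2$. As $K>2L_0$, Lemma \ref{lem:event}(i) gives $|M_{jl}-\Sigma_{jl}|\le e_j+e_l$. Consequently
\begin{equation}\label{eq:M}
\norm{(M-\Sigma)z}_{(s)}\le\norm e_{(s)}\norm z_1+\sqrt s\sum_le_l|z_l|\le s\lambda\norm z_*,\qquad\norm{(M-\Sigma)_{SS}}_F\le Cs\lambda .
\end{equation}

\begin{lemma}\label{lem:pilot}
On $\mathcal E_T$, each error $\Delta=\tb_h-\beta_h$ or $\Delta=\tg_i-\gamma_i$ satisfies $\norm\Delta_*+\norm{\Sigma\Delta}_{(s)}\le CR$.
\end{lemma}

\begin{proof}
Write $\beta=\beta_h$ and use the weights of the target $(h,1)$. Suppose first that $\beta$ is feasible in round $\ell$ of \eqref{eq:pilot}. Put $\mu=\mu_\ell\ge R$ and $\Delta=b^{(\ell)}-\beta$. From $\norm{b^{(\ell)}}_1\le\norm\beta_1$ and $\norm{\beta_{S^c}}_1\le3s\lambda$ we get $\norm\Delta_1\le2\norm{\Delta_S}_1+6s\lambda$. Hence $\norm\Delta_*\le C(\norm\Delta_2+R)$. Also $\norm{M\Delta}_{(s)}\le2\mu$, so $\norm{\Sigma\Delta}_{(s)}\le2\mu+s\lambda\norm\Delta_*$ by \eqref{eq:M}. Assumption \ref{ass:eigen} and \eqref{eq:dual} yield
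\[
\norm\Delta_*^2\le C\Delta'\Sigma\Delta+CR^2\le C\norm\Delta_*(2\mu+s\lambda\norm\Delta_*)+CR^2 .
\]
Since $s\lambda\to0$, there is a constant $C_1\ge1$ with
\begin{equation}\label{eq:round}
\norm{b^{(\ell)}-\beta}_*\le C_1\mu_\ell,\qquad\norm{\Sigma(b^{(\ell)}-\beta)}_{(s)}\le3\mu_\ell .
\end{equation}
The first bound also holds for $\ell=0$, because $\norm\beta_*\le C\sqrt s\le TR\le\mu_0$. It remains to show that this bound in round $\ell-1$ makes $\beta$ feasible in round $\ell$.

We claim that for all real $z$ and $b_l$, and all $\kappa>0$,
\begin{equation}\label{eq:clip}
\big|z\beta_l-b_l[z]_{\kappa|b_l|}\big|\le2\kappa(b_l-\beta_l)^2+w_l\big(z^2/\kappa+3\kappa\lambda^2\big).
\end{equation}
If $w_l=1$, bound the left side by $|z||b_l-\beta_l|+|b_l|(|z|-\kappa|b_l|)_+$. The first term is at most $\kappa(b_l-\beta_l)^2+z^2/(4\kappa)$, and the second is at most $z^2/(4\kappa)$. If $w_l<1$, then $|\beta_l|\le\lambda w_l$. The left side is then at most
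\[
|z||\beta_l|+\kappa b_l^2\le w_l\lambda|z|+2\kappa w_l\lambda^2+2\kappa(b_l-\beta_l)^2,
\]
and $\lambda|z|\le z^2/\kappa+\kappa\lambda^2$ completes the proof of \eqref{eq:clip}.

Now let $b=b^{(\ell-1)}$, so that $\norm{b-\beta}_2\le2C_1\mu$, and let $\kappa=R/\mu$. We have $\E_kx_ty_{t+h}=M\beta+D_k\beta+\zeta_k^u$. For each $j$, Lemma \ref{lem:event}(ii) holds in a majority of blocks. In these blocks $\sum_lw_lD_{k,jl}^2\le Cs(e_j^2+\lambda^2)$, because $D_k=E_k-(M-\Sigma)$. Summing \eqref{eq:clip} over $l$ and taking the median gives
\[
|g_j-(M\beta)_j|\le e_j+8C_1^2\kappa\mu^2+Cs(e_j^2+\lambda^2)/\kappa+9\kappa R^2 .
\]
Since $\sqrt s\kappa\mu^2=s^{3/2}\lambda^2/\kappa=s\lambda\mu$, we obtain $\norm{g-M\beta}_{(s)}\le R/2+Cs\lambda\mu\le\mu$. Here $C$ does not depend on $\ell$. So \eqref{eq:round} holds in every round, and $\mu_{\bar\ell}=R$.

The same proof applies to $\tg_i$, with row and column $i$ deleted and $\zeta^v_k$ in place of $\zeta^u_k$. The remaining entry satisfies $|(\Sigma\Delta)_i|\le(\Sigma_{ii}\,\Delta'\Sigma\Delta)^{1/2}\le CR$, by \eqref{eq:dual} and $\Delta_i=0$.
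\end{proof}

\begin{lemma}\label{lem:block}
On $\mathcal E_T$, for every target $\iota=(h,i)$ and every block in which Lemma \ref{lem:event}(iii) holds,
\[
\big|\hat\phi_{k,\iota}-\phi_\iota-\E_kv_{i,t}u_{h,t}/\tau_i^2\big|\le CR^2 .
\]
\end{lemma}

\begin{proof}
We drop the indices $k$ and $h$, and write $\gamma$, $v$ and $\tau$ for $\gamma_i$, $v_i$ and $\tau_i$. Put
\[
\Delta_\beta=\tb-\beta,\qquad\eta_\beta=\beta-\tb_S=\beta_{S^c}-(\Delta_\beta)_S=\tb_{S^c}-\Delta_\beta,
\]
and define $\Delta_\gamma$ and $\eta_\gamma$ likewise. Off $S$ we have $|\beta_l|+|\gamma_l|=\lambda w_l$. By Lemma \ref{lem:pilot}, the vectors $\eta_\beta$, $\eta_\gamma$, $\tb_{S^c}$, $\tg_{S^c}$ and $a_{S^c}$ therefore have $\norm\cdot_*$-norm at most $CR$. In addition, $\sum_l\eta_l^2/w_l\le CR^2$ for $\eta=\eta_\beta$ and $\eta=\eta_\gamma$, with $0/0=0$. Lemma \ref{lem:event}(iii), the Cauchy--Schwarz inequality and \eqref{eq:M} give, for both $\eta$,
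\begin{equation}\label{eq:small}
|\eta'\zeta^u|+|\eta'\zeta^v|+|\eta_\gamma'E\eta_\beta|\le CR^2,\qquad\norm{(E\eta)_S}_2\le CR,\qquad\norm{D_{SS}}_F\le1 .
\end{equation}

\emph{The statistics at the unknown set $S$.} Substituting the two regression equations,
\begin{align*}
U(S)&=\zeta^u+E\eta_\beta-\Sigma\Delta_\beta-(M-\Sigma)\tb_{S^c},\\
V(S)&=\tau^2\one_{\{i\}}+\zeta^v+E\eta_\gamma-\Sigma\Delta_\gamma-(M-\Sigma)\tg_{S^c},\\
F(S)&=\E_kv_tu_t+\tau^2(\beta_i-\tb_i)+\eta_\gamma'\zeta^u+\eta_\beta'\zeta^v+\eta_\gamma'E\eta_\beta\\
&\qquad-\eta_\beta'\Sigma\Delta_\gamma-\tg_{S^c}'\Sigma\Delta_\beta-\tg_{S^c}'(M-\Sigma)\tb_{S^c}.
\end{align*}
By \eqref{eq:dual}, \eqref{eq:M}, \eqref{eq:small} and Lemma \ref{lem:pilot},
\begin{equation}\label{eq:FS}
|F(S)-\E_kv_tu_t-\tau^2(\beta_i-\tb_i)|\le CR^2 .
\end{equation}
The same bounds and $|S|\le3s$ show that, for $G=S$,
\begin{equation}\label{eq:grad}
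\norm{U(G)_{S\cap G}}_2+\norm{(V(G)-\tau^2\one_{\{i\}})_{S\cap G}}_2\le CR .
\end{equation}

\emph{The selected sets.} Call $G$ admissible if $i\in G$, $\norm{a_{G^c}}_2\le CR$ and $\norm{D_{GG}}_F\le C$. For any two sets,
\begin{equation}\label{eq:shift}
U(G)-U(G')=-D(\tb_{G\setminus G'}-\tb_{G'\setminus G}),
\end{equation}
and the same holds for $V$ with $\tg$. For $G'=S$, the rows in $S\cap G$ involve only $D_{GG}$ and $D_{SS}$. So \eqref{eq:grad} holds for every admissible $G$.

The point $z=\one_{S^c}$ is feasible in \eqref{eq:cover}, with value $\norm{a_{S^c}}_2^2+R^2\norm{D_{SS}}_F^2\le CR^2$. The value at $\hat z$ is at least $(\norm{a_{G_1^c}}_2^2+R^2\norm{D_{G_1G_1}}_F^2)/3$. Hence $G_1$ is admissible.

An index $j\in G_1\setminus\hat G$ either lies in $S^c$, or lies in $S\cap G_1\setminus\{i\}$ and has $a_j<|U_j(G_1)|+|V_j(G_1)|$. By \eqref{eq:grad} for $G_1$, $\norm{a_{G_1\setminus\hat G}}_2\le CR$. So $\hat G$ is admissible, and in particular $|V_i(\hat G)-\tau^2|\le CR$. On $\hat G\setminus S$ we have $|U_j(G_1)|+|V_j(G_1)|\le a_j$. Applying \eqref{eq:shift} to $\hat G\subseteq G_1$ then gives
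\begin{equation}\label{eq:false}
\norm{U(\hat G)_{\hat G\setminus S}}_2+\norm{V(\hat G)_{\hat G\setminus S}}_2\le CR .
\end{equation}

\emph{Comparison through the intersection.} For $B\subseteq G$, expanding the definition of $F$ gives
\[
F(G\setminus B)-F(G)=\tg_B'U(G)+\tb_B'V(G)+\tg_B'D\tb_B .
\]
Use this with $(G,B)=(S,S\setminus\hat G)$ and with $(G,B)=(\hat G,\hat G\setminus S)$. In both cases $i\notin B$, $\norm{a_B}_2\le CR$ and $G\setminus B=S\cap\hat G$. By \eqref{eq:grad} and \eqref{eq:false} respectively, both differences are at most $CR^2$ in absolute value. Thus \eqref{eq:FS} also holds for $F(\hat G)$. Divide by $V_i(\hat G)=\tau^2+O(R)$ and use $|\E_kv_tu_t|+|\beta_i-\tb_i|\le CR$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\ell_T=\log(JK)$, so that $\ell_T\le CK^{1/12}$.

\emph{Step 1: reduction to bounded variables.} Let $\xi_{k,\iota}=\sqrt n\,\E_kv_{i,t}u_{h,t}/\tau_i^2$, and let $\bar\xi_{k,\iota}$ be its version with barred variables. By \eqref{eq:prod},
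\[
\Big\|\max_{k,\iota}|\xi_{k,\iota}-\bar\xi_{k,\iota}|\Big\|_{L_m}\le C(JK)^{1/m}\sqrt n\,q^{-d}\le T^{-c}.
\]
Let $B=C_2\sqrt{\ell_T}$ with $C_2$ large. By Lemma \ref{lem:tail}, $\P(|\bar\xi_{k,\iota}|>B)\le\pi_0:=C\{(JK)^{-2}+T^{-c}\}$. The probability that some target has $L_1$ such exceedances is at most $JK^{L_1}\{\pi_0^{L_1}+L_1\alpha(q)\}$. By \eqref{eq:basic}, this tends to zero for a large constant $L_1$.

Define the $\cG_k$-measurable vector $X_k$ by $X_{k,\iota}=[\bar\xi_{k,\iota}]_B-\E[\bar\xi_{k,\iota}]_B$. Since $\E\xi_{k,\iota}=0$, the centering is at most $T^{-c}+C\sqrt{\pi_0}\le C/K$ in absolute value. The $L_p$ bound of Lemma \ref{lem:tail} gives $\max_{k,\iota}\norm{X_{k,\iota}-\xi_{k,\iota}}_{L_2}\to0$.

Let $Z_k=\sqrt n(\hat\phi_k^w-\phi)$. Assumption \ref{ass:rates} gives $\sqrt nR^2\le1/K$. By Lemma \ref{lem:block}, with probability tending to one every target has at most $L_0+L_1$ blocks in which $|\sqrt n(\hat\phi_{k,\iota}-\phi_\iota)-X_{k,\iota}|>C/K$. As $L>L_0+L_1$, the winsorizing points lie within the range of the other blocks. So $|Z_{k,\iota}|\le CB$ for all $k$, and $|Z_{k,\iota}-X_{k,\iota}|\le C/K$ for all but $3L$ blocks. Hence
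\begin{equation}\label{eq:ZX}
\max_\iota\frac1{\sqrt K}\sum_k|Z_{k,\iota}-X_{k,\iota}|\le\frac{CLB}{\sqrt K}\le K^{-3/8}.
\end{equation}
The left side also bounds $\max_\iota\{K^{-1}\sum_k(Z_{k,\iota}-X_{k,\iota})^2\}^{1/2}$.

\emph{Step 2: the population covariance.} Let $\Psi^*=K^{-1}\sum_k\E X_kX_k'$. There are $O(T/K)$ dates outside the blocks. By Lemma \ref{lem:tail}, $T^{-1/2}\sum_tv_{i,t}u_{h,t}/\tau_i^2$ and $K^{-1/2}\sum_k\xi_{k,\iota}$ are bounded in $L_2$ and differ by $O(K^{-1/2})$ in $L_2$. For $k\ne k'$, passing to barred variables gives $|\Cov(\xi_{k,\iota},\xi_{k',\iota'})|\le CT^{-c}+C\alpha(q)^{1-2/p}=o(1/K)$. Therefore $\norm{\Psi^*-\Psi}_{\max}\to0$, and $c\le\Psi^*_{\iota\iota}\le C$.

\emph{Step 3: Gaussian approximation.} In this step we rescale the coordinates so that $\Psi^*$ has unit diagonal. For every $z$ there is a smooth function $\varphi$ on $\mathbb R^J$ with
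\[
1\{\norm x_\infty\le z\}\le\varphi(x)\le1\{\norm x_\infty\le z+K^{-1/16}\},
\]
whose partial derivatives of order $j=1,2,3$ have absolute sum at most $CK^{j/16}\ell_T^{j-1}$ at every point. It is a smooth step function composed with a soft maximum; see \citet{CCK13}.

Let $Y_k\sim N(0,\E X_kX_k')$ be independent of each other and of the data. Replace the $X_k$ by the $Y_k$ one at a time, and expand $\varphi$ around
\[
K^{-1/2}(X_1+\dots+X_{k-1}+Y_{k+1}+\dots+Y_K).
\]
The terms of first and second order reduce to covariances between bounded functions of $X_1,\dots,X_{k-1}$ and bounded functions of $X_k$. Their total is at most $K^CJ^2\alpha(q)\to0$. Since $\norm{X_k}_\infty^3$ and $\E\norm{Y_k}_\infty^3$ are at most $C\ell_T^{3/2}$, the third-order terms total at most
\[
CK^{-1/2}K^{3/16}\ell_T^{7/2}\le CK^{-1/48}.
\]
Let $Y=K^{-1/2}\sum_kY_k$. Nazarov's inequality \citep[Lemma A.1]{CCK17} states that $\P(z<\norm Y_\infty\le z+\delta)\le C\delta\sqrt{\ell_T}$. For $\delta=K^{-1/16}$ this is at most $CK^{-1/48}$. Thus
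\begin{equation}\label{eq:GA}
\sup_z\Big|\P\Big(\Big\|K^{-1/2}\sum_kX_k\Big\|_\infty\le z\Big)-\P(\norm Y_\infty\le z)\Big|\to0 .
\end{equation}
Together with \eqref{eq:ZX}, this gives $\sqrt{nK}\norm{\hat\phi-\phi}_\infty=O_p(\sqrt{\ell_T})$.

\emph{Step 4: the estimated covariance.} Let $W_k$ be an entry of $X_kX_k'-\E X_kX_k'$. By \eqref{eq:mix}, $\E|\E(W_k\mid\cG_1,\dots,\cG_{k-1})|\le CB^2\alpha(q)$. Summed over all blocks and all $J^2$ entries, these conditional means are $O_p(T^{-c})$. Azuma's inequality for the remaining martingales and a union bound give
\[
\Big\|K^{-1}\sum_kX_kX_k'-\Psi^*\Big\|_{\max}=O_p\big(B^2\sqrt{\ell_T/K}\big)=O_p(K^{-3/8}).
\]
We have $\hat\Psi=K^{-1}\sum_kZ_kZ_k'-n(\hat\phi-\phi)(\hat\phi-\phi)'$. By \eqref{eq:ZX} and Step 3, $\norm{\hat\Psi-\Psi^*}_{\max}=O_p(K^{-3/8})$.

\emph{Step 5: conclusion.} Steps 2 and 4 give the consistency of $\hat\Psi$. The scalars $\boldsymbol r'X_k$ are bounded by $2B$. The replacement argument of Step 3, with a fixed smooth function on $\mathbb R$, shows that $K^{-1/2}\sum_k\boldsymbol r'X_k/(\boldsymbol r'\Psi^*\boldsymbol r)^{1/2}\to N(0,1)$. With \eqref{eq:ZX}, this proves (a).

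For (b), the statistic $\max_\iota\sqrt{nK}|\hat\phi_\iota-\phi_\iota|/\hat\Psi_{\iota\iota}^{1/2}$ differs from the maximum in \eqref{eq:GA} by $O_p(K^{-3/8}\sqrt{\ell_T})=o_p(\ell_T^{-1/2})$. By Nazarov's inequality, \eqref{eq:GA} also holds for this statistic.

The correlation matrices of $\hat\Psi$ and $\Psi^*$ differ by $O_p(K^{-3/8})$ entrywise. By Gaussian interpolation, the expectations of $\varphi$ under the two corresponding normal laws differ by $O_p(K^{-3/8}K^{1/8}\ell_T)=o_p(1)$, uniformly in $z$. So the distribution function that defines $\hat c_\alpha$ is uniformly within $o_p(1)$ of the continuous distribution function of $\norm Y_\infty$. For every small $\delta>0$, $\hat c_\alpha$ therefore lies between the $1-\alpha\pm\delta$ quantiles of $\norm Y_\infty$ with probability tending to one. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{A Gaussian family.} Let $z_t$, $\nu_{1,t}$, $\nu_{2,t}$, $x_{2,t},\dots,x_{H,t}$ and the entries of $\xi_t\in\mathbb R^{N-H}$ be independent standard normal variables, i.i.d.\ over time. For $\theta\in\mathbb R^{N-H}$ with $\omega=\norm\theta_2^2\le\frac12$, let $P_\theta$ be the law of the sample when
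\begin{equation}\label{eq:family}
x_{1,t}=z_t+\nu_{1,t},\qquad y_t=z_t+\nu_{2,t},\qquad x_{-\cH,t}=\theta z_t+(I-\theta\theta')^{1/2}\xi_t .
\end{equation}
The controls have identity covariance, and the smallest eigenvalue of $\Sigma$ exceeds $\frac12$. Direct calculation gives
\[
\phi_1=\frac{1-\omega}{2-\omega}=\frac12-\frac{\omega}{2(2-\omega)},\qquad\Psi_{11}=\frac{3-2\omega}{(2-\omega)^2}.
\]
The coefficients on the controls are $\theta$ in $\gamma_1$ and $(1-\phi_1)\theta$ in $\beta_0$. Apart from $\phi_1$, all other coefficients vanish at all horizons. The scores are serially uncorrelated, with variances bounded away from zero. If $\theta$ has $k$ non-zero entries of modulus $\delta$ and $k\delta^r\le s_r/2$, then $P_\theta\in\cP_T$.

We claim the following. For every sequence
\[
0<\omega\le\bar\omega:=(\varepsilon/16)\min\{\rho_T,\ T^{-1/2}\log T\},
\]
there are a mixture $\bar P$ of laws $P_\theta\in\cP_T$ with $\norm\theta_2^2=\omega$, and a law $Q\in\cP_T$ with $\phi_1=\frac12$ and $\Psi_{11}=\frac34$, such that
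\begin{equation}\label{eq:dom}
Q(A)\ge e^{-1}\bar P(A)-o(1)\quad\text{uniformly over events }A .
\end{equation}
In both cases below, we choose $k\le N/2\le N-H$ and form $k$ by $n_0$ arrays of distinct controls, where $n_0=\lfloor(N-H)/k\rfloor\ge N/(4k)$.

\emph{Case 1: the second term in \eqref{eq:rho} is the larger.} Let $\lambda'=\min\{\lambda_*,1\}$ and $k=\lfloor s_r\lambda'^{-r}/2\rfloor\ge1$. Since $N=s_r\lambda_*^{2m-r}T^{2md}$ and $\lambda_*\ge T^{-d}$, we have $k\le N/2$. Also $k\lambda'^2\ge\min\{\rho_T,1\}/4\ge\bar\omega$, so $\delta=\sqrt{\omega/k}\le\lambda'$. It follows that $k\delta^r\le s_r/2$ and
\[
\delta^{2m}/n_0\le4k\delta^{2m}/N\le4T^{-2md}.
\]
Let $\Pi_0$ be uniform on the $2n_0$ vectors $\pm\delta\one_A$, where $A$ is a column of the array. Let $\bar P$ be the corresponding mixture.

Define $Q$ by \eqref{eq:family} with a stationary sequence $\theta_t$ in place of $\theta$. At each date, independently of everything else, $\theta_t$ is redrawn from $\Pi_0$ with probability $1/T$, and otherwise equals $\theta_{t-1}$. No redraw occurs at dates $2,\dots,T$ with probability $(1-1/T)^{T-1}\ge e^{-1}$. Given this event the sample has law $\bar P$, which proves \eqref{eq:dom}.

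It remains to check that $Q\in\cP_T$. Since $\E\theta_t=0$, we have $\Sigma=\mathrm{diag}(2,1,\dots,1)$, and the only non-zero coefficient is $\phi_1=\frac12$. The errors do not involve the controls, and $\Psi_{11}=\frac34$. Let $\epsilon_t$ be the i.i.d.\ vector of the normal variables, the redraw indicator and the candidate draw at date $t$. Control $j$ is standard normal and equals
\[
\xi_{j,t}+\theta_{j,t}\Big(z_t-\frac{\theta_t'\xi_t}{1+\sqrt{1-\omega}}\Big).
\]
Approximate it by itself if a redraw occurs at one of the dates $t-l,\dots,t$, and by $\xi_{j,t}$ otherwise. This approximation is a function of $\epsilon_{t-l},\dots,\epsilon_t$. The value $\theta_t$ is independent of the redraw dates, and $\theta_{j,t}\neq0$ with probability at most $1/n_0$. The $L_{2m}$ error is therefore at most
\[
C\delta n_0^{-1/(2m)}(1-1/T)^{l/(2m)}\le CT^{-d}e^{-l/(2mT)}\le Cl^{-d}.
\]
The error of the conditional expectation is at most twice as large. The constants here depend only on $m$ and $d$, so $Q\in\cP_T$ for $C_0$ large.

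\emph{Case 2: $\lambda_*=\sqrt{\log T/T}$.} Let $k=\lfloor\min\{s_r\lambda_*^{-r}/2,\sqrt T\}\rfloor\ge1$. Then $\delta^2=\omega/k\le(\varepsilon/4)\lambda_*^2$, and $k\delta^r\le s_r/2$. Draw $\theta$ by giving the value $\delta$ to one uniformly chosen control in each row of the array. Let $\bar P$ be the resulting mixture and let $Q=P_0$.

Revealing $z_t$ can only increase the $\chi^2$ divergence. For one observation of $(z_t,x_{-\cH,t})$, a Gaussian integral shows that the likelihood ratios of $\theta$ and $\tilde\theta$ have inner product $(1-\theta'\tilde\theta)^{-1}$ under $Q$. For independent draws, $\theta'\tilde\theta=\delta^2W\le\frac12$ with $W\sim\mathrm{Bin}(k,1/n_0)$. Hence
\[
1+\chi^2(\bar P,Q)\le\E e^{2T\delta^2W}\le\exp\big(ke^{2T\delta^2}/n_0\big)\le\exp\big(4k^2T^{\varepsilon/2}/N\big)\to1 .
\]
This gives \eqref{eq:dom}.

\emph{Part (a).} Suppose that $\sqrt T\rho_T$ is bounded away from zero along a subsequence. There we may take $\omega=c_1/\sqrt T$ for some $c_1>0$. Uniform normality implies that $\sqrt T(\check\phi_1-\frac12)$ tends to $N(0,\frac34)$ under $Q$ and to $N(-c_1/4,\frac34)$ under $\bar P$. By \eqref{eq:dom}, $\Phi(z)\ge e^{-1}\Phi(z+c_1/\sqrt{12})$ for all $z$. This is false as $z\to-\infty$.

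\emph{Part (b).} Take $\omega=\bar\omega$ and $A=\{|\check\phi_1-\frac12|\ge\omega/8\}$. If $\bar P(A)\ge\frac34$, then $Q(A)\ge\frac14$ for large $T$, by \eqref{eq:dom}. Otherwise $P_\theta(A^c)>\frac14$ for some $\theta$ in the mixture. Under that law $\phi_1\le\frac12-\omega/4$, so the error exceeds $\omega/8$ on $A^c$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Part (a) combines \eqref{eq:feasible}, Theorem \ref{thm:main}(a) and Theorem \ref{thm:lower}(a). For (b), $\sqrt T\rho_T=T^{\max\{e_1,e_2\}+o(1)}$, where
\[
e_1=\sigma-\frac{1-r}2,\qquad e_2=\frac12+\sigma+\frac{(2-r)(\nu-\sigma-2md)}{2m-r}.
\]
The two inequalities in \eqref{eq:region} are equivalent to $e_1<0$ and $e_2<0$. If both hold, then \eqref{eq:feasible} holds for all $J\le T$, and Theorem \ref{thm:main}(b) applies. If $e_1>0$ or $e_2>0$, apply Theorem \ref{thm:lower}(b) to the midpoint of the band for $\phi_1$. Under some law in $\cP_T$, its error is at least $cT^{-1/2}\log T$ with probability at least $\frac14$. This rules out coverage above $\frac34$ at width $O_p(\sqrt{\log T/T})$.
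\end{proof}

\end{document}
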